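# Universum Inversion: When "None of the Above" Teaches the Wrong Class

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that "none of the above" labels can reverse a classifier. Universum prescription attaches such labels to unlabeled data, assuming that almost none of these data come from the supervised classes. We determine how many leaked samples it tolerates, for kernel models trained with vanishing weight decay on well-separated clusters. With $n$ labels per class in dimension $d\gg n$, the critical number per class is $\sqrt{nd}\,n^{\lambda/(1-\lambda)}$ up to a factor $d^{o(1)}$, where $\lambda$ is explicit for each of the three prescriptions. Below this number the test error tends to 0. Above it, dustbin class and background class have test error tending to 1, and the true class receives the lowest score of all. This happens for Gaussian, Laplace and ReLU neural tangent kernels, even when the leaked proportion tends to 0.

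## Introduction

A large pool of unlabeled data will usually contain some examples of the classes one wants to learn. Universum prescription (Zhang and LeCun 2017), which builds on Weston et al. (2006), trains a classifier to answer "none of the above" on the whole pool. It assumes that the proportion of leaked examples is negligible, and its authors attribute a failure on STL-10 to a violation of this assumption. We ask how large the leak may be, and what is learned once it is too large.

There are three methods. Uniform prescription asks for equal class probabilities on the pool. Dustbin class sends the pool to an extra trained output, and background class sends it to a constant one. Each treats the supervised classes symmetrically, so one might expect the worst outcome to be random guessing. For the last two methods we prove that the error instead jumps from 0 to 1. Beyond the jump, choosing the *least* likely class is an asymptotically perfect classifier.

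The closest theory for these losses is at the population level. Bitterwolf et al. (2022) compute the Bayes-optimal predictors for an extra class and for uniform targets, the latter also known as outlier exposure (Hendrycks, Mazeika, and Dietterich 2019). Their formulas preserve the order of the supervised classes whatever the overlap, so they cannot detect this effect.

Maximum-margin classifiers on high-dimensional mixtures are often benign (Chatterji and Long 2021). Multiclass results typically show that every sample is a support vector, which reduces the problem to interpolation (Hsu, Muthukumar, and Xu 2021; Wang, Muthukumar, and Thrampoulidis 2021). Inversion occurs outside that regime, when only a vanishing fraction of the pool is active. The clipping of training scores that drives it was described for binary linear models by Lyu, Zhou, and Zhong (2025).

Systematic misclassification is known in other settings. Nakayama (2026) shows that outliers labeled as one class can destroy the other class through the intercept. The anti-learning examples of Kowalczyk and Chapelle (2005) make points of one class less similar to each other than to the opposite class. Here all class labels are correct, points of one class are more similar to each other, and every class is lost. We know of no earlier result of this kind, or of a sharp leak threshold for any of the three methods.

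## Prescription with a Leaky Universum

Fix $k\ge2$ and $\rho\in(0,1)$, and let $d\to\infty$. We work under three assumptions.

1. (Cluster assumption) A point of cluster $j\in\{0,\dots,k\}$ is $x=(\sqrt\rho\,e_j,\sqrt{1-\rho}\,z)\in\mathbb R^{k+1}\times\mathbb R^d$, with $z$ uniform on the unit sphere. Clusters $1,\dots,k$ are the supervised classes, and cluster 0 is the true universum.

2. (Leak assumption) Class $y$ supplies a labeled set $L_y$ of size $n$ and a leaked unlabeled set $U_y$ of size $M$. Cluster 0 supplies an unlabeled set $U_0$ of size $N$. All points are independent, and
$$n=d^{b+o(1)},\qquad M+1=d^{a+o(1)},\qquad N+1=d^{a_0+o(1)},$$
with $0<b<1$ and $0\le a\le a_0<\infty$.

3. (Kernel assumption) Each output $h_i$ lies in the reproducing kernel Hilbert space of $K(x,x')=\kappa(\langle x,x'\rangle)$. Here $\kappa$ is a fixed power series with nonnegative coefficients, $\kappa'(0)>0$ and $\kappa(1)=1$.

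When $a_0>a$, the leaked proportion tends to 0. Up to normalization, the kernel assumption covers the Gaussian and Laplace kernels and the neural tangent kernels of fully connected ReLU networks (Jacot, Gabriel, and Hongler 2018).

Training minimizes $\mathcal L+\varepsilon\sum_i\|h_i\|^2$, where $\mathcal L$ is $1-p$ times the mean labeled loss plus $p$ times the mean unlabeled loss, and $0<p<1$. We rewrite each method in terms of $k$ scores $f_i$. The prediction is the supervised class with the largest score. The penalty becomes
$$\|f\|_Q^2=\sum_{i,l}(Q^{-1})_{il}\langle f_i,f_l\rangle,\qquad Q=I+q\mathbf 1\mathbf 1^T,\quad q\in\{0,1\}.$$

### Uniform Prescription

Here $f=-h$ and $q=0$. The labeled loss is $\log\sum_ie^{f_i}-f_y$, and the unlabeled loss is $\log\sum_ie^{f_i}-\frac1k\sum_if_i$. The associated margin constraints, for $x\in L_y$, $l\ne y$ and unlabeled $u$, are
$$f_y(x)-f_l(x)\ge1,\qquad f_1(u)=\dots=f_k(u).\tag{1}$$

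### Dustbin Class

Put $f_i=h_{k+1}-h_i$. The labeled loss is $\log(1+\sum_ie^{f_i})-f_y$, and the unlabeled loss is $\log(1+\sum_ie^{f_i})$. Minimizing the penalty over $h_{k+1}$ at fixed $f$ gives $\sum_i\|f_i\|^2-\|\sum_if_i\|^2/(k+1)$, so $q=1$. The constraints are
$$f_y(x)\ge1,\qquad f_y(x)-f_l(x)\ge1,\qquad -f_i(u)\ge1\ \text{ for all } i.\tag{2}$$

### Background Class

Here $f=-h$ and $q=0$. The losses are those of dustbin class with the 1 replaced by $e^{-\tau}$, for a constant $\tau$, and the constraints are again (2). At $\tau=0$ the two methods express exactly the same predictors and differ only in $Q$.

## Thresholds for the Leak

We study the limit of vanishing weight decay. It is identified by the argument of Rosset, Zhu, and Hastie (2003).

**Proposition 1 (Limit of training).** *Fix a sample whose constraints are feasible, and let $f$ minimize $\|f\|_Q$ subject to them. For every $p$ and $\tau$, the trained scores converge in direction to $f$ as $\varepsilon\to0$.*

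**Definition 1 (Locality ratio).** Put $\theta=\kappa'(0)/\kappa'(\rho)\in(0,1]$. It equals 1 exactly when $\kappa$ is affine.

**Definition 2 (Critical exponent).** Put $\lambda_{\rm unif}=0$, $\lambda_{\rm back}=\theta^2$ and
$$\lambda_{\rm dust}=\frac{\min_{0\le w\le1}\{w^2+\theta^2(3-w)^2\}+(k-2)\theta^2}{4+(k-1)\theta^2}.$$
The critical exponent of a method is
$$a^*=\frac{1+b}2+\frac{\lambda b}{1-\lambda},$$
with $a^*=\infty$ if $\lambda=1$.

In both theorems, $x$ is a fresh point of class $y$, and probabilities are over $x$ and the sample.

**Theorem 1 (Inversion under dustbin and background class).** *With probability tending to 1, the constraints (2) are feasible and the following hold.*

- *If $a<a^*$, then $f_y(x)>f_l(x)$ for every $l\ne y$.*
- *If $a>a^*$, then $f_y(x)<f_l(x)$ for every $l\ne y$.*

**Theorem 2 (Loss of signal under uniform prescription).** *Assume also that $a_0<1$. The constraints (1) are feasible with probability tending to 1. If $a<a^*$, the test accuracy tends to 1. If $a>a^*$, it tends to*
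$$\Pr[Z_1>\theta\max(Z_2,\dots,Z_k)]\le\tfrac12,$$
*where the $Z_i$ are independent standard normal variables.*

The proofs are in the supplemental material. The thresholds do not involve $a_0$. What matters is the number of leaked samples, and diluting them with clean data does not move the critical exponent.

The theorems also rank the methods. The numerator of $\lambda_{\rm dust}$ lies between $(k+3)\theta^2$ and $1+(k+2)\theta^2$. Every non-affine kernel therefore satisfies
$$0=\lambda_{\rm unif}<\lambda_{\rm back}<\lambda_{\rm dust}<1,$$
while affine kernels never invert at polynomial pool sizes. Zhang and LeCun suggested that dustbin class benefits from its extra parameters. Theorem 1 exhibits one such benefit: they raise the tolerated leak by a power of $n$, whose exponent grows linearly in $k$.

*Table 1: Critical leak for the bias-free two-layer ReLU tangent kernel at $\rho=1/2$, where $1/\theta=4/3+1/(\pi\sqrt3)$.*

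| METHOD | CRITICAL $M$ | LIMITING ERROR ABOVE IT |
|---|---|---|
| Uniform | $\sqrt{nd}$ | at least 1/2 |
| Background | $\sqrt{nd}\;n^{0.77}$ | 1 |
| Dustbin, $k=2$ | $\sqrt{nd}\;n^{1.60}$ | 1 |
| Dustbin, $k=10$ | $\sqrt{nd}\;n^{3.63}$ | 1 |

A heuristic for background class explains the mechanism. Labeled and leaked points have the same distribution, so $f_y$ must memorize $L_y$. This makes $f_y$ fluctuate on the scale $\sigma\approx\sqrt{n/d}$ in class $y$, and on the smaller scale $\theta\sigma$ in other classes. The pool imposes the ceiling $-1$ on every score, and a score that fluctuates more must sit further below it.

The dual weights of the leaked points in a class total about $n$ for its own score and about 1 for each other score. Gaussian tails then put the two depths at
$$\sigma\sqrt{2\log(M\sigma/n)}\qquad\text{and}\qquad\theta\sigma\sqrt{2\log(M\sigma)}.$$
They cross exactly at $a=a^*$.

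## Effect of the Regularization Parameters

By Proposition 1, no choice of $p$ or $\tau$ prevents inversion in the limit. Weight decay acts differently. At $f=0$, each unlabeled point contributes the same gradient to all $k$ scores. As $\varepsilon\to\infty$, the difference $f_y-f_l$ therefore becomes proportional to
$$\sum_{x'\in L_y}K(x',\cdot)-\sum_{x'\in L_l}K(x',\cdot).$$
At a test point of class $y$ this equals $n(\kappa(\rho)-\kappa(0)+o(1))>0$, whatever the leak. Above the threshold, the regularization path thus starts at test error $o(1)$ and ends at test error $1-o(1)$, with training error zero.

## Conclusion and Outlook

A vanishing proportion of leaked data can make universum prescription rank the true class last. We found the critical exponent for all three methods, and dustbin class is the most tolerant.

The results concern fixed kernels and a symmetric cluster model, and they leave out the boundary case $a=a^*$. Theorem 1 allows pools of any polynomial size, but Theorem 2 needs a pool polynomially smaller than $d$. In the inverted regime all test scores are $-1+o(1)$, so inversion is a small difference between large logits. We expect it to require very small weight decay, and we prove no rate. Finding that rate, and deciding whether networks that learn their features also invert, remain open.

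## Supplemental: proofs

We first split each score into cluster means and a fluctuation, and describe the dual weight of a single sample. This settles the case $a\le b$. For $a>b$, we identify the fluctuation at every unlabeled sample and then read off the means from a balance of dual weights.

The kernel expansion follows El Karoui (2010), and the leave-one-out method is in the spirit of El Karoui et al. (2013). We freeze the cluster means while leaving a sample out, and control the labeled samples by a monotonicity argument.

**Proof of Proposition 1.** Subtract $\log k$ from the unlabeled loss of uniform prescription, so that all loss terms are nonnegative. Every other term has the form $\log(1+\sum we^{-\text{margin}})$ with fixed weights $w>0$. Hence $\mathcal L(rf)\le Ce^{-r}$.

The minimizers $f^\varepsilon$ therefore satisfy $\mathcal L(f^\varepsilon)\to0$, which forces $r=\|f^\varepsilon\|_Q/\|f\|_Q\to\infty$. Since $rf$ has the same norm as $f^\varepsilon$, we get $\mathcal L(f^\varepsilon)\le Ce^{-r}$. So all margins of $f^\varepsilon$ are at least $r-O(1)$, and under uniform prescription its score differences on the pool are bounded. The $f^\varepsilon$ lie in a finite-dimensional space. Every limit point of $f^\varepsilon/r$ is feasible and has norm $\|f\|_Q$, so it equals $f$. ∎

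From now on, $C$ denotes constants depending only on the fixed parameters. A probability is *overwhelming* if its complement is smaller than every power of $d$. All estimates hold with probability tending to 1, uniformly over the samples. Vector inequalities are coordinatewise, and norms of arrays are entrywise. A *point* is a sample or the test point.

### The kernel and the sample

Let $K_x=K(x,\cdot)$, let $\mu_j$ be its expectation over cluster $j$, and put $\psi_x=K_x-\mu_j$ for $x$ in cluster $j$. By rotation invariance, each $\mu_j$ is constant on each cluster. Thus every $\psi_x$ is orthogonal to every $\mu_j$.

Taylor expansion gives $B_{jj'}:=\langle\mu_j,\mu_{j'}\rangle=\kappa(\rho1_{j=j'})+O(1/d)$. The matrix $B$ is positive definite with bounded inverse, and $\mathbf 1$ is an eigenvector by symmetry. Also $\delta:=\|\psi_x\|^2\to1-\kappa(\rho)>0$.

Put $G_{xx}=0$ and $G_{xx'}=\langle\psi_x,\psi_{x'}\rangle$ for $x\neq x'$. With $\gamma=(1-\rho)\kappa'(\rho)$, points in clusters $j,j'$ satisfy
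$$G_{xx'}=\gamma\,\theta^{1_{j\ne j'}}\langle z,z'\rangle+O(\langle z,z'\rangle^2+1/d).\tag{3}$$

**Lemma 1 (Near-orthogonality).** *Fix $s\in(b,1)$. Put $S=\lceil d^s\rceil$, $\omega=\sqrt{S/d}\,\log d$ and $\|w\|_*=\|w\|_2+\|w\|_1/\sqrt S$. With overwhelming probability, all vectors $w,w'$ satisfy*
$$|w^TGw'|\le C\omega\|w\|_*\|w'\|_*.\tag{4}$$
*In particular, $G$ has operator norm $O(\omega)$ on any $O(S)$ points. If $w$ is independent of the point $x$, then with overwhelming probability*
$$|(Gw)_x|\le C\|w\|_*\log d/\sqrt d.\tag{5}$$

*Proof.* With overwhelming probability, all distinct points have $|\langle z,z'\rangle|\le\log d/\sqrt d$. By Vershynin (2012, Theorem 5.58), a matrix of $m\le d$ independent uniform unit columns has all singular values within $(C\sqrt m+r)/\sqrt d$ of 1, except with probability $2e^{-r^2/C}$. Take $r=\sqrt S\log d$ and a union bound. Then any $2S$ of the vectors $z$ have Gram matrix $I+H$ with $\|H\|\le C\omega$.

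On these points, the linear term of (3) is $\gamma$ times a convex combination of $H$ and its block-diagonal part. The remainder has norm $O(\omega^2)$. This proves (4) for $S$-sparse vectors. A general $w$ splits, in decreasing order of magnitude, into $S$-sparse blocks whose Euclidean norms sum to at most $\|w\|_*$ (Candès, Romberg, and Tao 2006). This proves (4).

By the same splitting, the linear part of $(Gw)_x$ is $\langle W,z\rangle$ with $|W|\le C\|w\|_*$ and $W$ independent of $z$. The remainder is at most $C\|w\|_1\log^2d/d$. This gives (5). ∎

Let $D_j$ be the $k\times k$ diagonal matrix whose $l$-th entry is 1 if $l=j$ and $\theta$ otherwise. Put $\Lambda=\sqrt{2\log d}$, and define $\zeta(x)\in\mathbb R^k$ by
$$\zeta_l(x)=\sqrt{d/n}\sum_{x'\in L_l\setminus\{x\}}\langle z',z\rangle.$$

**Lemma 2 (Counting large fluctuations).** *All points satisfy $|\zeta|\le\log d$, and $\zeta$ at the test point is asymptotically standard normal. Consider a set $L_y$ or $U_j$ of size $d^{g+o(1)}$.*

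1. *For fixed $r\ge0$, at most $d^{g-r^2+o(1)}$ of its points have $|\zeta|\ge r\Lambda$.*
2. *For $U_j$ and fixed $w$ with $|w|^2<g$, at least $d^{g-|w|^2-o(1)}$ of its points have $|\zeta-\Lambda w|\le1$.*

*Proof.* By the proof of Lemma 1, the $k$ vector sums defining $\zeta(x)$ have Gram matrix $n(I+o(1))$ with overwhelming probability. Given these sums, $\zeta(x)$ is a linear image of a uniform unit vector. It is sub-Gaussian, and on $|\zeta|\le\log d$ its density is $((2\pi)^{-k/2}+o(1))e^{-(1+o(1))|\zeta|^2/2}$. Part 1 follows from Markov's inequality. Part 2 follows from Chebyshev's inequality, because the values on $U_j$ are independent given the labeled data. ∎

### The response of one sample

Suppose $f$ minimizes $\|f\|_Q$ under the constraints at some set of samples. The optimality conditions give $f=Q\sum_xc_xK_x$, where $c_x\in\mathbb R^k$ is an inward normal to the constraint set at $f(x)$, and $c_x=0$ at all other points. Under (2), $\|f\|_Q^2=\sum_xc_x\cdot f(x)$ is the sum of the Lagrange multipliers, so $\|c\|_1\le2\|f\|_Q^2$.

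Define the *depth* $t_j=-\mathbf 1-\langle f,\mu_j\rangle\in\mathbb R^k$, and let $F_j$ be the sum of $c_x$ over cluster $j$. For $x$ in cluster $j$,
$$f(x)=-\mathbf 1+v_x+\delta Qc_x,\qquad v_x:=-t_j+Q(Gc)_x.\tag{6}$$
Moreover,
$$-\mathbf 1-t=(B\otimes Q)F,\qquad |F|+|t|\le C(1+\|f\|_Q).\tag{7}$$

At a constrained sample, (6) says that $f(x)$ is the projection of $-\mathbf 1+v_x$ onto the constraint set in the metric $Q^{-1}$. Hence $c_x=R_x(v_x)$ for a $C$-Lipschitz map $R_x$ that depends only on the label of $x$ or its absence.

For dustbin and background class, put
$$\alpha=\frac2{\delta(1+q)},\qquad\phi_i(v)=v_i-q\sum_l(v_l-v_i)_+.$$

**Lemma 3 (Response under the constraints (2)).**

1. *For an unlabeled sample, $R=-\beta$, where*
$$\frac{\phi_i(v)_+}{k+1}\le\delta\beta_i(v)\le\phi_i(v)_+,\qquad\delta(\beta_i-\beta_l)\le(v_i-v_l)_+.$$
*Each $\beta_i$ is nondecreasing along each direction $Qe_y$.*

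2. *For $x\in L_y$, put $\chi(v)=|v_y|+\sum_{l\ne y}(v_l)_+$. Then $|R_x(v)-\alpha e_y|\le C\chi(v)$. For $l\ne y$, the entry $R_x(v)_l$ is nonpositive. If $\chi(v)$ is small enough, this entry is nonzero only when $q=1$ and $2v_l>v_y$.*

*Proof.* For part 1, complementary slackness gives $\delta\beta_i=(v_i-r)_+$, where $r$ is the zero of the function $r-q\sum_l(v_l-r)_+$. This function has slopes in $[1,k+1]$ and equals $\phi_i(v)$ at $r=v_i$, which gives the inequalities. Monotonicity is clear for $q=0$. For $q=1$, adding $w(\mathbf 1+e_y)$ to $v$ with $w>0$ raises the zero by at most $w$, because the new function is nonnegative at $r+w$. So no $v_i-r$ decreases.

For part 2, $\alpha e_y$ satisfies the optimality conditions whenever $\chi(v)=0$, and the first bound follows from the Lipschitz property. Write
$$R_x(v)=\alpha'e_y+\sum_{l\ne y}\pi_l(e_y-e_l)$$
with nonnegative multipliers. For small $\chi$ we have $\alpha'=\mathbf 1\cdot R_x(v)>0$, so $f_y=1$. Then $\pi_l>0$ forces $f_l=0$. If $q=0$, this contradicts $f_l\le-1+v_l$. If $q=1$, computing $2f_l-f_y$ from (6) gives $2v_l-v_y=\delta(2\pi_l+\sum_i\pi_i)>0$. ∎

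**Lemma 4 (Fluctuation constants).** *For $l\ne y$, let $\sqrt{V_1}$ and $\sqrt{V_2}$ be the maxima of $\phi_y(QD_y\zeta)$ and $\phi_l(QD_y\zeta)$ over $|\zeta|\le1$. Then $V_2/V_1=\lambda$, and $\sqrt{V_1}$ is also the maximum of $(QD_y\zeta)_y$. For dustbin class, $V_3:=(k+7)\theta^2$ satisfies $(1-\lambda)V_3\le V_2$.*

*Proof.* For $q=0$ we have $V_1=1$ and $V_2=\theta^2$. For $q=1$, write $g=D_y\zeta$, so that
$$\phi_i(Qg)=2g_i+\sum_{i'\ne i}\min(g_{i'},g_i).$$
Cauchy–Schwarz gives $\phi_y\le(Qg)_y\le\sqrt{4+(k-1)\theta^2}\,|\zeta|$. Equality holds when $g_y=2$ and all other entries equal $\theta^2$. For any $w\in[0,1]$,
$$\phi_l\le wg_y+(3-w)g_l+\sum_{i\ne y,l}g_i\le\sqrt{w^2+\theta^2(3-w)^2+(k-2)\theta^2}\;|\zeta|.$$
With $w=\min\{1,3\theta^2/(1+\theta^2)\}$, equality holds when $g_y=w$, $g_l=\theta^2(3-w)$ and the other entries equal $\theta^2$. So $V_2/V_1=\lambda_{\rm dust}$.

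Finally, take $g_y=g_l=3$ and the other entries equal to 1. Then $\phi_l=k+7$ and $|\zeta|^2=9+(k+7)/\theta^2$. Therefore
$$\frac1{V_2}\le\frac1{V_3}+\frac9{(k+7)^2}\le\frac1{V_3}+\frac1{V_1},$$
which is the last claim. ∎

### Small leaks

For the constraints (2), put $c^0_x=\alpha e_y$ on $L_y$ and $c_x^0=0$ elsewhere. Let $\sigma=\alpha\gamma\sqrt{n/d}$. By (3),
$$(Gc^0)_x=\sigma D_j\zeta(x)+o(\sigma).\tag{8}$$

Let $f^0=-\mathbf 1+Q\sum_xc^0_x\psi_x$, where the constant is represented in the span of the $\mu_j$ with bounded norm. By (8), $f^0$ satisfies every constraint up to $O(\sigma\log d)$. So $(1+C\sigma\log d)f^0$ is feasible, and by Lemma 1,
$$\|f^0\|_Q^2=2\alpha kn(1+O(\omega))+O(1).\tag{9}$$

For uniform prescription, take $s\in(a_0,1)$. The whole kernel matrix is then at least $\delta I/2$, so we can interpolate $e_y$ on $L_y$ and 0 on the pool. Thus all three problems are feasible, with $\|f\|_Q^2\le Cn$.

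**Lemma 5 (Small leaks are harmless).** *Both theorems hold when $a\le b$.*

*Proof.* We first check that $\|c\|_*\le C\sqrt n$. For uniform prescription this follows from the bound on the kernel matrix. For the other methods, with any $s\in(b,1)$, it follows from $\|c\|_1\le Cn$ and $\|f\|_Q^2\ge\delta\|c\|_2^2-C\omega\|c\|_*^2$.

Fix $l\ne y$. Put $w_x=c_{x,y}-c_{x,l}$ and $\Gamma=t_{y,l}-t_{y,y}$. On cluster $y$,
$$f_y(x)-f_l(x)=\Gamma+\delta w_x+(Gw)_x.$$
On $L_y$ this gives $\delta w_x\ge1-\Gamma_+-|(Gw)_x|$. On $U_y$, Lemma 3 or the equalities in (1) give $\delta w_x\ge-\Gamma_+-|(Gw)_x|$. Summing, and applying (7) and then (4) with a sign vector,
$$C\sqrt n\ge n-(n+M)\Gamma_+-C\omega\sqrt{(n+M)n}.$$
Hence $\Gamma\ge d^{-o(1)}$. At the test point $w_x=0$, and (5) gives $|(Gw)_x|\le C\sqrt{n/d}\log d=o(\Gamma)$. ∎

### Large leaks under dustbin and background class

Assume $a>b$, and set
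$$\nu=\frac{\min(b,1-b,a-b)}{100},\qquad s=\frac{1+b}2+\nu,\qquad\eta=d^{-10\nu}.$$
Then $\omega\le d^{-24\nu}$, $\sigma\log d\le d^{-49\nu}$ and $\omega^2\eta=o(\sigma)$.

For each pair $(j,i)$, rank $U_j$ by $(QD_j\zeta(u))_i$ and keep the top $S$ points, or all of them if there are fewer. Let $J$ consist of the kept points and all labeled samples. Let $f$ and $c$ now solve the problem with constraints on $J$ only. Lemma 8 will show that this is also the full solution.

**Lemma 6 (First approximation).** *We have $\|c\|_1\le Cn$, $\|c-c^0\|_2\le\eta\sqrt n$ and $t\ge-\eta\mathbf 1$. Also $-\sum_{u\in U_y}c_{u,y}=(1+o(1))\alpha n$.*

*Proof.* Feasibility gives $\|f\|_Q\le(1+C\sigma\log d)\|f^0\|_Q$, and hence the first bound. The set $J\cap U_j$ has at least $nd^{50\nu}$ points, so the average of $\psi_u$ over it has norm at most $Cd^{-25\nu}/\sqrt n$. Averaging $f_i(u)\le-1$ over this set gives $t_{j,i}\ge-Cd^{-25\nu}$.

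Consequently $\langle f_y,\psi_x\rangle\ge2-Cd^{-25\nu}$ on $L_y$. This yields
$$\langle f,f^0\rangle_Q\ge2\alpha kn(1-Cd^{-25\nu})-C\sqrt n.$$
With (9), we get $\|f-f^0\|_Q^2\le Cnd^{-24\nu}$. Lemma 1 on $J$ now bounds $\|c-c^0\|_2$. The last claim follows because $\sum_{L_y}c_{x,y}=(1+o(1))\alpha n$ and $|F|\le C\sqrt n$. ∎

Call a set $J'$ *admissible* for a point $x$ if it is obtained by deleting $x$, recomputing the rankings, and keeping the remaining labeled samples and a top segment of length at most $S$ from each ranking. There are polynomially many choices of lengths, and each gives a set independent of $x$.

For an admissible $J'$ and any depths $t'$, let $c'=c(J',t')$ be the array supported on $J'$ that solves
$$c'_{x'}=R_{x'}\big(-t'_{j(x')}+Q(Gc')_{x'}\big),\qquad x'\in J',$$
where $j(x')$ is the cluster of $x'$. By Lemma 1 the right side is a contraction. The solution is therefore unique and $C\sqrt S$-Lipschitz in $t'$. If the operator norm bound on $J'$ fails, set $c'=0$. For fixed lengths and fixed $t'$, this array is independent of $x$.

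**Lemma 7 (Leaving one sample out).** *Let $x$ lie in cluster $j$, and let $J'$ be admissible for $x$. Suppose that $c$ is supported on $J'\cup\{x\}$ and that $c_{x'}=R_{x'}(v_{x'})$ on $J'$. Let $\Delta$ be the restriction of $c-c(J',t)$ to $J'$. Then $\|\Delta\|_2\le C\omega|c_x|$, and*
$$(Gc)_x=\sigma D_j\zeta(x)+(G\Delta)_x+o(\sigma),\qquad|(G\Delta)_x|\le C\omega^2|c_x|.\tag{10}$$

*Proof.* Apply (5) with a union bound over $x$, over the lengths, and over a $1/d$-net of the ball $|t'|\le d$. The net has polynomial size because $k$ is fixed. By the Lipschitz property, every $c'=c(J',t')$ with $|t'|\le d$ satisfies
$$|(G(c'-c^0))_x|\le C(1+\|c'-c^0\|_2)\log d/\sqrt d.\tag{11}$$
In particular, (11) holds at the random value $t'=t$.

Subtracting the two fixed-point equations on $J'$ gives $\|\Delta\|_2\le C\omega(|c_x|+\|\Delta\|_2)$. This proves both bounds involving $\Delta$. By Lemma 6, $\|c'-c^0\|_2\le C\eta\sqrt n$, so the right side of (11) is $o(\sigma)$. Now (8) gives (10). ∎

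**Lemma 8 (Unlabeled points).** *At every unlabeled sample and at the test point,*
$$v_x=-t_j+\sigma QD_j\zeta(x)+o(\sigma).\tag{12}$$
*For each $(j,i)$, fewer than $S$ points of $U_j$ satisfy $\sigma(QD_j\zeta)_i\ge t_{j,i}-\sigma$. Consequently $f$ solves the full problem, and $c_x=R_x(v_x)$ at every sample.*

*Proof.* For these points, $J\setminus\{x\}$ is admissible. Lemmas 3, 6 and 7 give $|c_x|\le C(\eta+\sigma\log d+\omega^2|c_x|)$, so $|c_x|\le C\eta$. Since $\omega^2\eta=o(\sigma)$, (12) follows.

Suppose the second claim fails. Then $|U_j|=d^{g+o(1)}$ with $g\ge s$. Let $w_0$ be the $i$-th row of $QD_j$. Part 1 of Lemma 2 forces
$$t_{j,i}\le\sigma+\sigma\Lambda|w_0|\sqrt{g-s+\nu/4}.$$
Apply part 2 in the direction $w_0$, with $|w|^2=g-s+\nu/2$. It shows that at least $d^{s-\nu/2-o(1)}$ of the top $S$ points have $v_{u,i}\ge\sigma$. These points lie in $J$, so by (6) each has $|c_u|\ge\sigma/C$. Then $\|c\|_1\ge nd^{\nu/2-o(1)}$, contradicting Lemma 6.

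Every unlabeled $u\notin J$ therefore has $v_u<0$. Its constraints hold, and $c_u=0=R_u(v_u)$. ∎

At a labeled sample, (10) does not make $(G\Delta)_x$ negligible. Its sign will suffice.

**Lemma 9 (Labeled samples).** *We have $|t_{y,y}|\le\eta$. Every $x\in L_y$ satisfies $v_x=-t_y+O(\eta)$ and*
$$(Gc)_x\le\sigma D_y\zeta(x)+o(\sigma).\tag{13}$$

*Proof.* By Lemma 6, some $u\in U_y$ has $c_{u,y}\neq0$, and hence $v_{u,y}>0$. Then (12) gives $t_{y,y}\le C\sigma\log d$, and Lemma 6 gives the lower bound.

Deleting $x$ changes each $\zeta(u)$ by at most $\log d/\sqrt n=o(1)$. By Lemma 8, every $u$ with $c_u\ne0$ thus stays in the top $S$ of some ranking. So Lemma 7 applies to the largest admissible set $J'$. Together with Lemma 3, it gives $|c_x-\alpha e_y|\le C(\eta+\omega^2|c_x|)$. Hence $c_x=\alpha e_y+O(\eta)$ and $v_x=-t_y+O(\eta)$.

Let $v'_{x'}$ be the arguments of $R_{x'}$ in the equations defining $c(J',t)$. On $J'$, put
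$$\hat\Delta_{x'}=R_{x'}(v'_{x'}+\alpha G_{x'x}Qe_y)-R_{x'}(v'_{x'}).$$
The Lipschitz property gives $\|\Delta-\hat\Delta\|_2\le C(\omega\eta+\omega^2)$. Therefore
$$(G\Delta)_x=\sum_{x'\in J'}G_{xx'}\hat\Delta_{x'}+o(\sigma).$$
Each term with $x'$ unlabeled is coordinatewise nonpositive, by the monotonicity in Lemma 3. The labeled terms total $O(n\log^2d/d)=o(\sigma)$. Now use (10). ∎

**Lemma 10 (Balance of dual weights).** *We have $t=o(1)$, and for $l\ne y$,*
$$\sum_{u\in U_y}\beta_y(v_u)=\Theta(n),\qquad\sum_{u\in U_y}\beta_l(v_u)+\sum_{x\in L_y}|c_{x,l}|=\Theta(1).\tag{14}$$

*Proof.* The first sum was found in Lemma 6. Suppose $i\ne j$ and $F_{j,i}\ne0$. By Lemma 3, either an unlabeled point of cluster $j$ has $v_i>0$, or a labeled one has $2v_i>v_j=o(1)$. In both cases $|t_{j,i}|=o(1)$, and Lemma 9 gives the same for $i=j$. Hence $|F\cdot t|\le o(1)|F|$.

Write $P=B\otimes Q$. Then $P^{-1}\mathbf 1=F^*\mathbf 1$ for a positive $F^*=\Theta(1)$, and (7) reads $F=-F^*\mathbf 1-P^{-1}t$. Since $t\ge-\eta\mathbf 1$,
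$$t^TP^{-1}t=-F\cdot t-F^*\mathbf 1\cdot t\le o(1)(1+|t|).$$
So $t=o(1)$ and $F=-F^*\mathbf 1+o(1)$. The second expression in (14) equals $-F_{y,l}$. ∎

**Proof of Theorem 1.** By Lemma 5 we may assume $a>b$. Fix $y$, and put $T=t_y/(\sigma\Lambda)$ and $A=a-(1+b)/2$. By (12), the test scores are
$$f(x)=-\mathbf 1-\sigma\Lambda\,(T+o(1))$$
in probability. It suffices to show that, by a constant gap, $T_y$ is the smallest entry of $T$ when $a<a^*$ and the largest when $a>a^*$.

Suppose first that $A<0$. By (14), for each $l\ne y$ some $u\in U_y$ has $\beta_y-\beta_l\ge n/(CM)$. Since $n/M\gg\sigma\log d$, Lemma 3 and (12) give $T_l-T_y\to\infty$, as required.

Now let $A\ge0$, and put
$$m_1=\sqrt{V_1A},\qquad m_2=\sqrt{V_2(A+b)}.$$
By Lemma 4, $m_1-m_2$ has the sign of $a-a^*$. Note that $\sigma M=d^{A+b+o(1)}$, and that every $\xi\in\mathbb R^k$ satisfies
$$\phi_i(\xi)-T_i^+\le\phi_i(\xi-T)\le\phi_i(\xi)-T_i^-,$$
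where
$$T_i^+=T_i+\sum_{i'}(T_i-T_{i'})_+,\qquad T_i^-=T_i-\sum_{i'}(T_{i'}-T_i)_+.$$

*Lower bounds.* We claim that
$$T_l^+\ge m_2-o(1)\ \text{ for } l\ne y,\qquad T_y^+\ge m_1-o(1)\ \text{ if } A>0.\tag{15}$$
Fix $r^2<A+b$, and apply part 2 of Lemma 2 at $r$ times the maximizer from Lemma 4. At least $d^{a-r^2-o(1)}$ points of $U_y$ then have
$$\phi_l(v_u)\ge\sigma\Lambda\big(r\sqrt{V_2}-T_l^+-o(1)\big).$$
If the bracket exceeded a positive constant, Lemma 3 would give $\sum_u\beta_l\ge d^{A+b-r^2-o(1)}$, contradicting (14). Letting $r^2\uparrow A+b$ proves the first bound. The second follows in the same way with $r^2<A$, where the sum would be polynomially larger than $n$.

*Upper bounds.* We claim that
$$T_y\le m_1+o(1),\qquad T_l^-\le m_2+o(1)\ \text{ for } l\ne y\text{ if } a>a^*.\tag{16}$$
Suppose $T_y$ exceeds $m_1$ by a constant. Then $\beta_y(v_u)>0$ requires $v_{u,y}>0$, and hence $|\zeta(u)|\ge r\Lambda$ for some fixed $r^2>A$. Each such weight is at most $C\sigma\log d$. By Lemma 2 their sum is at most $d^{A+b-r^2+o(1)}=o(n)$, contradicting (14).

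Suppose next that $a>a^*$ and $T_l^-$ exceeds $m_2$ by a constant. The same count, with $\phi_l$ and some $r^2>A+b$, gives $\sum_u\beta_l=o(1)$. By (14), some $x\in L_y$ has $c_{x,l}\ne0$. Lemma 3 then forces $q=1$ and, with $g=(Gc)_x$,
$$0<2v_{x,l}-v_{x,y}=-\sigma\Lambda(2T_l-T_y)+3g_l+\sum_{i\ne y,l}g_i.$$
The coefficients of $g$ are nonnegative, so (13) applies. Lemma 2 gives $|\zeta(x)|\le(\sqrt b+o(1))\Lambda$. Therefore
$$T_l^-\le2T_l-T_y\le\sqrt{V_3b}+o(1).$$
But $a>a^*$ means $A+b>b/(1-\lambda)$, so $m_2^2\ge V_3b$ by Lemma 4. This contradiction proves (16).

*Below the threshold.* Here $m_1<m_2$. Let $l\ne y$ minimize $T_l$. By (15) and (16),
$$T_l+(T_l-T_y)_+\ge m_2-o(1)\ge T_y+m_2-m_1-o(1).$$
Thus $T_l-T_y\ge(m_2-m_1)/2-o(1)$.

*Above the threshold.* Here $m_1>m_2$. Applying (15) at the smallest entry of $T$ gives $\min_iT_i\ge m_2-o(1)$. Let $l\ne y$ maximize $T_l$, and put $\Gamma=(T_y-T_l)_+$. Then $T_l^-=T_l-\Gamma$, so (16) gives $T_y\le m_2+2\Gamma+o(1)$. Using (15) once more,
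$$m_1-o(1)\le T_y+(k-1)(T_y-\min_iT_i)\le m_2+2k\Gamma+o(1).$$
Thus $\Gamma\ge(m_1-m_2)/(2k)-o(1)$, which completes the proof. ∎

### Large leaks under uniform prescription

**Proof of Theorem 2.** By Lemma 5 we may assume $a>b$. Take $s\in(a_0,1)$, so that $\|G\|\le C\omega$ on all points and $\|c\|_2\le C\sqrt n$. Centering the $k$ scores preserves (1) and does not increase the norm. Hence $\sum_if_i=0$, and $f$ vanishes on the pool. Write $\bar f_j=\langle f,\mu_j\rangle$.

*The coefficients.* On $U_j$ we have $\delta c_u=-\bar f_j-(Gc)_u$. Also $\sum_{U_j}c_u=O(n)$ by (7). Summing over $U_j$ gives
$$\sqrt{|U_j|}\,|\bar f_j|\le C\sqrt n\left(\sqrt{n/|U_j|}+\omega\right).$$
Redefine $c^0_x=(e_y-\mathbf 1/k)/\delta$ on $L_y$ and $c^0_x=0$ elsewhere. At every sample, $\delta c^0_x$ is the projection of 0 onto the constraint set. The Lipschitz property gives $|c_x-c_x^0|\le C(|\bar f_j|+|(Gc)_x|)$, and therefore
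$$\|c-c^0\|_2\le\sqrt n\,d^{-\Omega(1)}.\tag{17}$$

*The cluster means.* Let $\tilde\mu=\mu_y-\sum_uw_uK_u$ be the component of $\mu_y$ orthogonal to all $K_u$ from the pool. Comparison with uniform weights on $U_y$ gives $\|\tilde\mu\|^2\le C/M$. Separating the $\mu$ and $\psi$ parts shows that $\|w\|_2\le C/\sqrt M$ and $\sum_{U_j}w_u=1_{j=y}+o(1)$.

On $U_j$, the equation $\tilde\mu(u)=0$ reads $\langle\tilde\mu,\mu_j\rangle=\delta w_u+(Gw)_u$. Averaging it for $j\ge1$ yields
$$\langle\tilde\mu,\mu_j\rangle=\frac\delta M\,(1_{j=y}+o(1)).$$
The vector $w$ is independent of the labeled data. By (5), every labeled $x$ has $|(Gw)_x|\le C\log d/\sqrt{Md}=o(1/M)$. So $\tilde\mu(x)=(\delta/M)(1_{j=y}+o(1))$ on $L_j$. Since $f$ vanishes on the pool, (17) gives
$$\bar f_y=\langle f,\tilde\mu\rangle=\sum_{x\text{ labeled}}c_x\tilde\mu(x)=\frac nM\left(e_y-\frac{\mathbf 1}k+o(1)\right).$$

*The test point.* Combining this with (3), (5) and (17),
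$$f_y(x)-f_l(x)=\frac nM(1+o(1))+\frac\gamma\delta\sqrt{\frac nd}\,\big(\zeta_y(x)-\theta\zeta_l(x)+o(1)\big).$$
The first term dominates when $a<(1+b)/2$, and the second when $a>(1+b)/2$. By Lemma 2, $\zeta(x)$ is asymptotically standard normal, which gives both limits. ∎
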